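\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{F_{\mathrm{bip}}}

\title{Stable Tables with Many Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People sit at the vertices of a graph, rank their neighbors independently and uniformly at random, and pair off stably. If no stable matching exists, one person in each odd cycle of Tan's stable partition sits out. Peng computed the probability of being unmatched when the graph is a cycle. We bound this probability, averaged over seats, on every finite $d$-regular graph, with no assumption on girth or expansion. Its worst-case value is
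$$\Theta\left(\frac{\log d}{d}\right).$$
Over bipartite $d$-regular graphs, as $d\to\infty$, the worst-case value lies between
$$\frac{c}{d\log d}\qquad\text{and}\qquad\frac{1+o(1)}{d}$$
for a constant $c>0$. In particular, the bound $e^{-\Omega(\sqrt d)}$ known for regular bipartite graphs of large girth fails without the girth assumption.
\end{abstract}

\section{Introduction}

A guest at a round table has two people to talk to, and both may be taken. Peng \cite{peng} found exactly how often this happens when preferences are random and conversations form a stable matching. The probability tends to $1/9$, from above along odd tables and from below along even ones. In a crowded room, though, a guest has many people within earshot. How much does that help, if we know nothing about the layout of the room?

We take up this question, following Peng's suggestion to consider other graphs. Seat $n$ people at the vertices of a finite simple graph $G$, and let each rank their neighbors independently and uniformly at random. Let $N$ be the number who end up unmatched, so that $f(G)=\E N/n$ is the probability of being unmatched in a random seat. (A stable matching need not exist. Section~\ref{sec:model} extends Peng's rule for that case by leaving out one person from each odd cycle of a stable partition.) Let $F(d)$ be the supremum of $f(G)$ over $d$-regular graphs, and let $\Fb(d)$ be the supremum over the bipartite ones. Peng's theorem settles degree two, where it gives $F(2)=1/3$ and $\Fb(2)=1/9$. We find the order of $F(d)$ for all degrees.

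\begin{theorem}\label{thm1}
There are absolute constants $c,C>0$ such that, for every $d\ge2$,
\begin{equation}
c\,\frac{\log d}{d}\le F(d)\le C\,\frac{\log d}{d}.
\end{equation}
Moreover, $\E e^{N}\le d^{Cn/d}$ on every $d$-regular graph with $n$ vertices.
\end{theorem}

The exponential moment shows that the upper bound also holds for $N/n$ itself, with $2C$ in place of $C$, except with probability $d^{-Cn/d}$. The order $\log d/d$ is attained on the complete graph. The upper bound is also within a logarithm of the truth on the original round table, once people can talk past their immediate neighbors.

\begin{corollary}\label{cor}
Let $k$ be sufficiently large, and let each of $n\ge 2k+1$ people at a round table be able to talk to the $k$ nearest people on either side. Then a given person is unmatched with probability between $c/k$ and $C(\log k)/k$, for absolute constants $c,C>0$.
\end{corollary}

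Bipartite graphs are the analogue of even tables, and always have a stable matching. On $d$-regular bipartite graphs of large enough girth, it is known that $f(G)\le e^{-\Omega(\sqrt d)}$ \cite{aa}. Since every even table does better than the infinite one, one might guess that short cycles always help in a bipartite graph. This is far from true.

\begin{theorem}\label{thm2}
There is an absolute constant $c>0$ such that, as $d\to\infty$,
\begin{equation}
\frac{c}{d\log d}\le \Fb(d)\le\frac{1+o(1)}{d}.
\end{equation}
\end{theorem}

Thus $\Fb(d)=d^{-1+o(1)}$ and $\Fb(d)=o(F(d))$. We do not close the logarithmic gap in Theorem~\ref{thm2}. Our results concern the dependence on $d$, and add nothing to Peng's exact formula on the cycle itself.

The upper bounds come from summing over all candidate outcomes. The sum separates into a count of matchings and an integral, and each can be compared with its value on $K_{d,d}$. The main difficulty is that odd cycles spoil the separation. We deal with this by shrinking each odd cycle to three vertices through repeated integration by parts. For the lower bound in Theorem~\ref{thm2}, we build layers of complete bipartite blocks, with spare men at one end and spare women at the other. Matching nearly everyone would force a steady flow of pairs from layer to layer. We show that such a flow requires the men's willingness to leave their block to fall by a constant factor in each layer, which cannot go on for more than $O(\log d)$ layers.

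Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} proves the estimate behind both upper bounds. Theorem~\ref{thm1} and Corollary~\ref{cor} are proved in Section~\ref{sec:general}, and Theorem~\ref{thm2} in Section~\ref{sec:bip}. Section~\ref{sec:greedy} compares the results with greedy matching, and Section~\ref{sec:conclusion} lists open questions. Three supporting lemmas are proved in the appendices.

\section{Related work}\label{sec:related}

Apart from \cite{peng}, the closest results concern graphs that are random or locally tree-like. Arnosti \cite{arnosti} derived the limiting match rate in sparse random markets. On the balanced bipartite Erd\H{o}s--R\'enyi graph of mean degree $d$, the unmatched share is $e^{-(1+o(1))\sqrt d}$; see Aguiar and Hong \cite{ah}. Kanoria, Min and Qian \cite{kmq} treat random markets with growing degrees. Allman and Ashlagi \cite{aa} prove the large-girth bound quoted above, and Allman, Ashlagi, Saberi and Yu \cite{aasy} develop message passing for stable matchings on trees. Section~\ref{sec:bip} borrows that idea, with dense blocks in place of single people.

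At the other extreme is the complete graph. Pittel \cite{pittel} bounded the expected number of odd cycles in a stable partition of $K_n$ by $O(n^{1/4}\log n)$, and Chin and Michelen \cite{cm} proved that there is typically at least one. We start from the integral formula of Knuth \cite{knuth}, in the form that Pittel gave it for stable partitions. We use the complete graph only to show that our general upper bound is tight.

Our other tools come from extremal counting on regular graphs. They are the Kahn--Lov\'asz extension of Br\'egman's inequality (see \cite{af}), Zhao's bipartite swapping trick \cite{zhao}, and the comparison with $K_{d,d}$ of Galvin and Tetali \cite{gt}. As in Lubetzky and Zhao \cite{lz}, we obtain the last from Finner's inequality \cite{finner}. The order $n(\log d)/d$ also appears in the bound of Christoph et al.\ \cite{cycles} on the number of cycles in a uniformly random cycle-factor. Stable partitions have a different distribution, and we do not use that result.

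\section{Model}\label{sec:model}

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

\paragraph{Preferences.} Each person $u$ gives each neighbor $v$ an independent uniform \emph{score} $U_{uv}\in[0,1]$, and prefers lower scores. We set $U_{uu}=1$, so that being alone is worst. A matching is \emph{stable} if no two neighbors both prefer each other to their current situation.

\paragraph{Stable partitions.} Let $\sigma$ be a permutation of $V$ that sends each person to themselves or to a neighbor. The \emph{cutoff} of $v$ is $x_v=U_{v,\sigma^{-1}(v)}$. We call $\sigma$ a \emph{stable partition} if
\begin{enumerate}
\item $U_{v,\sigma(v)}\le x_v$ for every $v$, and
\item no edge $uv$ has both $U_{uv}<x_u$ and $U_{vu}<x_v$.
\end{enumerate}
Stable matchings are the stable partitions with $\sigma^2=\mathrm{id}$. By an \emph{odd cycle} of $\sigma$ we mean a cycle of odd length at least three. Tan \cite{tan} (see also \cite[Chapter 4]{manlove}) proved that there is always a stable partition consisting of fixed points, transpositions and odd cycles, and that all stable partitions have the same fixed points and the same odd cycles.

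Let $S$ be the set of fixed points and $\omega$ the number of odd cycles. We remove one uniformly chosen person from each odd cycle and pair the rest of that cycle consecutively. The result is a stable matching of those who remain, and the total number of unmatched people is
\[
N=|S|+\omega .
\]
When a stable matching exists, $\omega=0$ and $N$ is the number of people it leaves alone. On a cycle graph this is the convention of \cite{peng}. On any vertex-transitive graph, each person is unmatched with probability exactly $f(G)$.

\paragraph{Two-sided tables.} When $G$ is bipartite we call its sides men and women. We use three standard facts \cite[Chapter 2]{rs}.
\begin{enumerate}
\item[(a)] There is a \emph{man-optimal} stable matching, which every man weakly prefers to every other one.
\item[(b)] All stable matchings leave the same people unmatched.
\item[(c)] When a woman is added, matched men stay matched and unmatched women stay unmatched. The same holds with the sides exchanged.
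\end{enumerate}
By (c), adding a person raises the number of pairs by zero or one, and so changes $N$ by exactly one.

\section{Analysis of stable partitions}\label{sec:analysis}

Let $E_\sigma$ be the set of edges $v\sigma(v)$, and let $V_\sigma$ be the set of people on cycles of $\sigma$ of length at least three. The following is \cite[Lemma 2.1]{pittel}, stated for a general graph.

\begin{lemma}\label{lem:integral}
For a fixed $\sigma$ and any nonnegative measurable function $\Phi$ of its cutoffs,
\[
\E\big[\Phi(x)\mathbf 1_{\{\sigma\text{ is stable}\}}\big]=\int\Phi(x)\prod_{v\in V_\sigma}x_v\prod_{uv\in E\setminus E_\sigma}(1-x_ux_v)\,dx,
\]
where $x_v=1$ at fixed points and all other coordinates range over $[0,1]$.
\end{lemma}

\begin{proof}
Condition on the cutoffs. Condition 1 has probability $x_v$ for $v\in V_\sigma$ and is automatic otherwise. Condition 2 has probability $1-x_ux_v$ for $uv\notin E_\sigma$ and is automatic otherwise. These events involve disjoint sets of scores.
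\end{proof}

For the rest of the section, $G$ is $d$-regular and $d$ is larger than an absolute constant. Put
\[
\beta=(d!)^{1/(2d)},\qquad \lambda=\frac{\beta}{\log d},\qquad \theta=1-\frac{2}{\beta^2},
\]
and note that $d/e\le\beta^2\le d$. Let $\nu$ be $\beta$ times Lebesgue measure on $[0,1]$, plus an atom of mass $\lambda$ at $1$. The atom will stand for a fixed point. Define
\[
H(x)=\sum_{uv\in E}x_ux_v,\qquad Z=\int e^{-\theta H(x)}\,d\nu^{V}(x).
\]
We first bound the number of unmatched people in terms of $Z$, and then bound $Z$.

\begin{proposition}\label{prop:reduce}
We have $\E[\lambda^{|S|}e^{\omega}]\le d^{Cn/d}Z$. If $G$ is bipartite, then $\E\lambda^{|S|}\le Z$.
\end{proposition}

\begin{proof}
The lengths of the odd cycles sum to at most $n$. Lemma~\ref{lem:integral} therefore gives $\E[\lambda^{|S|}e^{\omega}]\le e^{n/d}W$, where
\[
W=\sum_\sigma\lambda^{|S(\sigma)|}\int\prod_{\gamma}\Big(e^{1-|\gamma|/d}\prod_{v\in\gamma}x_v\Big)\prod_{uv\in E\setminus E_\sigma}(1-x_ux_v)\,dx .
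\]
Here $\sigma$ has no even cycle longer than two, $S(\sigma)$ is its set of fixed points, and $\gamma$ runs over its odd cycles.

\emph{Step 1: cutting the cycles.} Choose a starting point on an odd cycle $\gamma$ of length $\ell=2k+3$, and list the cycle as
\[
a,\ b,\ w,\ s_1,\ t_1,\ \dots,\ s_k,\ t_k,\qquad\text{with } t_0=w.
\]
Call $(a,b,w)$ the \emph{head}, the rest the \emph{tail}, and the edges $t_{i-1}s_i$ the \emph{links}. Write $h(a,b,w)=x_a^{3/4}x_b^{3/2}x_w^{3/4}$. Over the $\ell$ starting points, the ratios $h(a,b,w)/(x_ax_bx_{t_k})$ have product one, so their mean is at least one. Hence
\begin{equation}\label{eq:cut}
\prod_{v\in\gamma}x_v\le\frac1\ell\sum_{\text{starting points}}h(a,b,w)\prod_{i=1}^k x_{t_{i-1}}x_{s_i}.
\end{equation}

Define a \emph{configuration} to consist of:
\begin{itemize}
\item a set $S\subseteq V$;
\item a set $\mathcal H$ of vertex-disjoint ordered paths $(a,b,w)$ in $G-S$, whose union we call $T$;
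\item a perfect matching $M$ of $G-S-T$;
\item for each head, a tail $s_1,t_1,\dots,s_k,t_k$ with $k\ge0$, $s_it_i\in M$ and $t_{i-1}s_i\in E$, where no vertex occurs twice among the tails.
\end{itemize}
A permutation with a starting point on each odd cycle determines a configuration, and can be recovered from it. We do not require a configuration to have $t_k$ adjacent to $a$. The \emph{value} of a configuration is
\[
\int\prod_{\mathcal H}h(a,b,w)\prod_{\text{links }uv}x_ux_v\prod_{uv\text{ meeting }T}e^{-x_ux_v}\prod_{uv\in E'}(1-x_ux_v)\,dx,
\]
where $x=1$ on $S$, and $E'$ consists of the edges that avoid $T$ and are neither links nor in $M$.

On edges meeting $T$ we use $1-x_ux_v\le e^{-x_ux_v}$. At most four edges of $E_\sigma$ per cycle meet $T$, and for these we use $1\le e\cdot e^{-x_ux_v}$. With \eqref{eq:cut}, this shows that $W$ is at most the sum of the values of all configurations, each weighted by $\lambda^{|S|}$ and by $e^{5-\ell/d}/\ell$ per head, where $\ell=2k+3$.

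\emph{Step 2: removing the tails.} Fix a configuration and one of its tails, ending at $v=t_k$. We claim that the configurations obtained by extending this tail by one edge of $M$ have total value at most $7/4$ times the original value. To check this, fix all coordinates other than $x=x_v$.

Suppose that $k\ge1$. Then $v$ lies on no link, and the original integrand is $P(x)g(x)$, where $P(x)=\prod_{u:\,vu\in E'}(1-xx_u)$ and $g$ is smooth, nonnegative and nonincreasing. Choosing $s_{k+1}=u$ replaces the factor $1-xx_u$ by $xx_u$. So the new integrands sum to at most $-xP'g\le-x(Pg)'$, and
\[
\int_0^1-x(Pg)'\,dx\le\int_0^1Pg\,dx .
\]
Suppose that $k=0$. Then the original integrand is a constant multiple of $x^{3/4}e^{-xX}$, where $X=\sum_{u\sim v}x_u$. Summing over $s_1$ multiplies it by at most $xX$, and integration by parts gives
\[
\int_0^1x^{7/4}Xe^{-xX}\,dx\le\frac74\int_0^1x^{3/4}e^{-xX}\,dx .
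\]
This proves the claim, and shows that the factor $7/4$ is needed only for the first extension.

For fixed $S,\mathcal H,M$ and fixed tail lengths, the total value is therefore at most $(7/4)^{|\mathcal H|}$ times the value with empty tails. We sum over the lengths using $\sum_{\ell\ge1}e^{-\ell/d}/\ell\le\log(d+1)$. With $\kappa=\frac74e^5\log(d+1)$, we obtain
\begin{equation}\label{eq:notails}
W\le\sum_{S,\mathcal H}\lambda^{|S|}\kappa^{|\mathcal H|}\int\prod_{\mathcal H}h(a,b,w)\;e^{-H(x)}\sum_M\prod_{uv\in M}e^{x_ux_v}\,dx .
\end{equation}

\emph{Step 3: summing over matchings.} The Kahn--Lov\'asz theorem \cite{af} says that a graph with positive degrees $d_v$ has at most $\prod_v(d_v!)^{1/(2d_v)}$ perfect matchings. So any subgraph of $G$ on $r$ vertices has at most $\beta^r$. Use $e^y\le1+2y$ on $[0,1]$, expand the product over subsets $M'\subseteq M$, and apply this bound to the vertices not covered by $M'$. With $r=n-|S|-3|\mathcal H|$, this gives
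\[
\sum_M\prod_{uv\in M}e^{x_ux_v}\le\beta^r\prod_{uv\in E}\Big(1+\frac{2x_ux_v}{\beta^2}\Big)\le\beta^re^{(1-\theta)H(x)}.
\]
Substituting in \eqref{eq:notails},
\begin{equation}\label{eq:heads}
W\le\sum_S\lambda^{|S|}\beta^{n-|S|}\sum_{\mathcal H}\Big(\frac{\kappa}{\beta^3}\Big)^{|\mathcal H|}\int\prod_{\mathcal H}h(a,b,w)\;e^{-\theta H(x)}\,dx .
\end{equation}
The terms with $\mathcal H=\emptyset$ sum to $Z$. If $G$ is bipartite, only these terms arise and the factor $e^{n/d}$ is not needed. This proves the second assertion.

\emph{Step 4: removing the heads.} Fix $S$ and the set $B$ of middle vertices of heads. For $b\in B$ let $Y_b=\sum_{u\sim b,\,u\notin B}x_u$. By H\"older's inequality, the sum of $h(a,b,w)$ over neighbors $a,w\notin B$ of $b$ is at most
\[
x_b^{3/2}\big(d^{1/4}Y_b^{3/4}\big)^2=\sqrt d\,(x_bY_b)^{3/2}.
\]
An increasing and a decreasing function of an exponential random variable are negatively correlated. So for $Y\ge0$ and any nonincreasing $g\ge0$ on $[0,1]$, extended by zero to the right,
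\[
\int_0^1(xY)^{3/2}e^{-\theta xY}g(x)\,dx\le\Gamma(5/2)\,\theta^{-3/2}\int_0^1e^{-\theta xY}g(x)\,dx .
\]
The constant is at most $2$ for large $d$. No $Y_b$ depends on a coordinate in $B$, so we can apply this to each $b\in B$ in turn, replacing $(x_bY_b)^{3/2}$ by $2$. Summing \eqref{eq:heads} over $B$ and then $S$ gives
\[
W\le\Big(1+\frac{2\kappa\sqrt d}{\beta^3}\Big)^nZ\le d^{Cn/d}Z.\qedhere
\]
\end{proof}

To bound $Z$, let $\varphi(t)=\int e^{-ty}\,d\nu(y)$. The next lemma bounds $Z$ for the graph $K_{d,d}$. It is proved in Appendix~\ref{app:1}.

\begin{lemma}\label{lem:J}
$J:=\int\varphi\big(\theta(x_1+\dots+x_d)\big)^d\,d\nu^d(x)\le Cd\log d$.
\end{lemma}

\begin{proposition}\label{prop:Z}
$Z\le(Cd\log d)^{n/(2d)}$.
\end{proposition}

\begin{proof}
Write $Z^2$ as an integral over two vectors $x,y$. Put $x_v=m_v+\epsilon_v\delta_v$ and $y_v=m_v-\epsilon_v\delta_v$ with $\delta_v\ge0$. Given $m$ and $\delta$, we may take the $\epsilon_v$ to be independent uniform signs. We have
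\begin{align*}
x_ux_v+y_uy_v&=2m_um_v+2\epsilon_u\epsilon_v\delta_u\delta_v,\\
x_uy_v+y_ux_v&=2m_um_v-2\epsilon_u\epsilon_v\delta_u\delta_v.
\end{align*}
All moments of $Q=2\theta\sum_{uv\in E}\epsilon_u\epsilon_v\delta_u\delta_v$ over the signs are nonnegative, so $\E_\epsilon e^{-Q}\le\E_\epsilon e^{Q}$. Therefore
\[
Z^2\le\iint e^{-\theta\sum_{uv\in E}(x_uy_v+y_ux_v)}\,d\nu^V(y)\,d\nu^V(x)=\int\prod_{v\in V}\varphi\Big(\theta\sum_{u\sim v}x_u\Big)\,d\nu^V(x).
\]
Finner's inequality \cite{finner} says that if every coordinate appears in exactly $d$ nonnegative factors, then the integral of their product is at most the product of their $L^d$ norms, each taken over its own coordinates. Hence $Z^2\le J^{n/d}$.
\end{proof}

\section{Probability of being unmatched on a regular graph}\label{sec:general}

The upper bound in Theorem~\ref{thm1} will follow at once from Section~\ref{sec:analysis}. For lower bounds, we add an odd cycle to a stable partition of everyone else.

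\begin{lemma}\label{lem:plant}
Let $\gamma$ be an oriented cycle in $G$ of odd length $\ell\ge3$, and let $z\ge2\ell$. Suppose that, with probability at least $1/2$, the graph $G-V(\gamma)$ has a stable partition with $\sum_{v\sim i,\,v\notin\gamma}x_v\le z$ for every $i\in\gamma$. Then $\gamma$ is an odd cycle of the stable partitions of $G$ with probability at least $\frac14(z+2)^{-2\ell}$.
\end{lemma}

\begin{proof}
Condition on the scores within $G-V(\gamma)$ and choose such a partition. Write $y_i$ for the cutoffs on $\gamma$. We argue as in Lemma~\ref{lem:integral}, using $1-y_ix_v\ge(1-y_i)^{x_v}$ for edges leaving $\gamma$ and a union bound for chords. The partition together with $\gamma$ is stable with probability at least
\[
\int_{[0,1]^\ell}\Big(1-\sum_{i<j}y_iy_j\Big)\prod_iy_i(1-y_i)^z\,dy=\frac{1-4\binom\ell2(z+3)^{-2}}{\big((z+1)(z+2)\big)^\ell}\ge\frac12(z+2)^{-2\ell}.\qedhere
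\]
\end{proof}

The next estimate follows Pittel's method \cite{pittel}. A proof is given in Appendix~\ref{app:1}.

\begin{lemma}\label{lem:sum}
With probability tending to one as $m\to\infty$, every stable partition of $K_m$ has $\sum_vx_v\le\sqrt m+4m^{1/4}$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm1}.}
For large $d$ we have $\lambda\ge e$, so Propositions~\ref{prop:reduce} and~\ref{prop:Z} give $\E e^N\le d^{Cn/d}$. For bounded $d\ge2$ this follows from $N\le n$ after increasing $C$. Jensen's inequality then gives $f(G)\le C(\log d)/d$.

For the lower bound, take $G=K_n$ with $n=d+1$ large, and let $z=\sqrt n+4n^{1/4}$. For each odd $\ell$ with $3\le\ell\le n^{1/4}$, there are at least $n^\ell/(2\ell)$ oriented cycles of length $\ell$. By Lemmas~\ref{lem:plant} and~\ref{lem:sum}, each occurs with probability at least $\frac14e^{-12}n^{-\ell}$. Summing over $\ell$ gives $\E\omega\ge c\log n$. The finitely many remaining $d$ are covered by decreasing $c$. Indeed $f(K_{d+1})>0$, since three people form an odd cycle whenever each ranks the next first and the previous second.\qed

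\paragraph{Proof of Corollary~\ref{cor}.}
The graph is $2k$-regular and vertex-transitive, so Theorem~\ref{thm1} gives the upper bound. For the lower bound, remove a triangle. Its remaining neighbors are covered by six cliques of size at most $k$. Fix one of them, and set $t_j=4^j/\sqrt k$ and $r_j=\lceil k/8^j\rceil$. If $t_j\le1$, then $r_j\ge k^{1/4}\ge2$.

In a stable partition, two neighbors with cutoffs above $t_j$ cannot both score each other below $t_j$. When $t_j\le1$, the probability that the clique has $r_j$ members, no two of whom score each other below $t_j$, is at most
\[
\binom{k}{r_j}(1-t_j^2)^{\binom{r_j}2}\le\big(e\,8^je^{-2^j/4}\big)^{r_j}\le2^{-j}
\]
for $j\ge j_0$, where $j_0\ge5$ is an absolute constant. So with probability at least $11/12$, the cutoffs in the clique sum to at most $kt_{j_0}+\sum_{j\ge j_0}t_{j+1}k/8^j\le C\sqrt k$. With probability at least $1/2$ this holds for all six cliques. By Lemma~\ref{lem:plant}, the triangle is an odd cycle with probability at least $ck^{-3}$. There are at least $n\binom k2/3$ triangles, so $\E\omega\ge cn/k$.\qed

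\section{Probability of being unmatched on a bipartite graph}\label{sec:bip}

The lower bound in Theorem~\ref{thm2} rests on a property of a single block. Start with $K_{D,D}$. Independently, attach a \emph{leaf} (a new person with no other neighbor) to each man with probability $p$, and to each woman with probability $q$. Draw uniform preferences. Let $A$ and $B$ be the numbers of original men and original women who are matched to their leaves. By fact (b), these do not depend on the stable matching.

\begin{lemma}\label{lem:block}
There is an absolute constant $\delta\in(0,1/6)$ such that, for all large $D$ and all $p,q\in[0,1]$,
\[
Dpq\le1+5\delta\quad\Longrightarrow\quad\E\min(A,B)\le1-5\delta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:2}. We now assemble such blocks into a regular graph.

\paragraph{The graph.} Let $D=d-1$ and $\rho=(1+5\delta)/(1+\delta)$, and let $L=\lceil\log(2d)/\log\rho\rceil$. For a multiple $m$ of $d$, form layers of disjoint complete bipartite \emph{blocks}:
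\begin{itemize}
\item layer $0$ has $mD/d$ blocks, each with $d$ men and $D$ women;
\item each of the layers $1,\dots,L$ has $m$ blocks, each with $D$ men and $D$ women;
\item layer $L+1$ has $mD/d$ blocks, each with $D$ men and $d$ women.
\end{itemize}
For $0\le i\le L$, join the $mD$ men of layer $i$ to the $mD$ women of layer $i+1$ by a perfect matching $E_i$ of \emph{external} edges. The graph is bipartite and $d$-regular, with $n\le2md(L+2)$.

Contracting the blocks gives a multigraph. Every finite multigraph has finite covers of arbitrarily large girth, and putting the blocks back into a cover gives a graph of the same form with larger $m$. So we may take the girth of the contracted graph to be as large as we like.

\paragraph{Offers.} We define rounds in which each end of an external edge may make an \emph{offer} to the other end. In round $0$, all the women offer and none of the men do. The round-$t$ \emph{local market} of a block consists of the block, together with a leaf in place of each outside neighbor who offers in round $t$. Members of the block keep their original preferences. A person $v$ offers in round $t+1$ if $v$ is matched to their leaf in this local market, after that leaf has been added if it was missing.

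By fact (c) and induction, the set of men who offer grows with $t$, and the set of women who offer shrinks. Call an external edge \emph{settled} in round $t$ if both of its ends act in the same way in rounds $t$ and $t+1$.

\begin{lemma}\label{lem:glue}
Let $N_t$ count the block members who are unmatched in their round-$t$ local markets, and let $R_t$ count the edges that are not settled in round $t$. Then $N\ge N_t-8R_t$.
\end{lemma}

\begin{proof}
Take the man-optimal stable matching in every local market. A settled edge is used in the local market at either end exactly when both ends offer. So the local matchings agree on settled edges.

An unused settled edge cannot block. If one end offers, then the corresponding leaf is present and unmatched in the local market of the other end, who must prefer their own partner. If neither end offers, add the missing leaf to the man's local market. She is unmatched in a stable matching of the enlarged market, so the man prefers his partner there to her. That matching is also stable without the leaf, so his man-optimal partner is at least as good.

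Now delete the ends of all unsettled edges and their partners within blocks, which is at most $4R_t$ people. The local matchings combine to a stable matching of the remaining graph, with at least $N_t-4R_t$ people unmatched. Restoring the deleted people changes this number by at most $4R_t$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm2}.}
For the upper bound, Propositions~\ref{prop:reduce} and~\ref{prop:Z} and Jensen's inequality give
\[
f(G)\le\frac{\log(Cd\log d)}{2d\log\lambda}=\frac1d\left(1+O\Big(\frac{\log\log d}{\log d}\Big)\right).
\]

For the lower bound, fix a large $d$ and use the graph above. An offer out of a block depends only on the preferences in that block and on the previous round's offers into it along \emph{other} edges. Suppose that the girth of the contracted graph is large in terms of $t$. Then, up to round $t+1$, the offers into a block along different edges are independent of each other and of the block's preferences. Offers in opposite directions along an edge are also independent. By induction, the probabilities $p_i^t$ and $q_i^t$ that the woman and the man on an edge of $E_i$ offer in round $t$ depend only on $i$ and $t$. They are monotone in $t$, so they have limits $p_i$ and $q_i$. In particular, $\E R_t/m\to0$ as $t$ and the girth tend to infinity.

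Expectations in a local market are polynomials in these probabilities. So $\E N_t/m$ has a limit $s$, and Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:s}
\Fb(d)\ge\frac{s}{2d(L+2)} .
\end{equation}
Since $L=O(\log d)$, it suffices to prove that $s\ge\delta$. Suppose that $s<\delta$, and take $d>1/\delta$.

Let $\phi_i=Dp_iq_i$. For $1\le i\le L$, the limiting local market in layer $i$ is that of Lemma~\ref{lem:block}, with $p=p_i$ and $q=q_{i-1}$. In it,
\[
\E A=\lim_tDp_i^tq_i^{t+1}=\phi_i,\qquad \E B=\lim_tDq_{i-1}^tp_{i-1}^{t+1}=\phi_{i-1}.
\]
In such a block, the number of unmatched men minus the number of unmatched women is $B-A$. Over layer $0$, the same difference has limiting expectation $m(D/d-\phi_0)$. Summing over layers $0,\dots,i$ gives $|\phi_i-D/d|\le s$, so
\[
1-2\delta\le\phi_i\le1+\delta\qquad(0\le i\le L).
\]
In each of the layers $1,\dots,L$ we also have $\E|A-B|\le s$, and hence $\E\min(A,B)\ge\phi_i-s\ge1-3\delta$. Lemma~\ref{lem:block} now forces $Dp_iq_{i-1}>1+5\delta$. Since $Dp_iq_i\le1+\delta$, it follows that $q_{i-1}\ge\rho q_i$. Finally, $q_L\ge\phi_L/D>1/(2d)$. Therefore $q_0>\rho^L/(2d)\ge1$, which is impossible for a probability.\qed

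\section{Comparison to random matching}\label{sec:greedy}

Randomized greedy matching repeatedly pairs a uniformly chosen edge whose ends are both free. Peng observed that on a long cycle it leaves out more people than stable matching does, $e^{-2}$ against $1/9$, and asked how the two compare on other graphs.

For $d\ge3$, as the girth of a $d$-regular graph tends to infinity, the share left out by greedy matching tends to $(d-1)^{-d/(d-2)}$ \cite{gg}. This is asymptotic to $1/d$. By Theorem~\ref{thm2}, the expected share left out by stable matching on \emph{any} $d$-regular bipartite graph is at most $1+o(1)$ times this value. In particular, among regular bipartite graphs of large degree, the worst case of stable matching is asymptotically no worse than that of greedy matching.

Outside the bipartite case, greedy matching can win by an unbounded factor. On $K_{d+1}$ it leaves out at most one person, while our rule leaves out $\Theta(\log d)$ people in expectation.

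\section{Conclusion}\label{sec:conclusion}

If everyone has exactly $d$ neighbors and preferences are uniform, the chance of being left out in a random seat is $O((\log d)/d)$ in any layout, and this order cannot be improved. In the bipartite case the worst-case chance is $d^{-1+o(1)}$, much larger than on graphs of large girth. Two logarithmic gaps remain open. We expect, but have not proved, that the lower bounds in Theorem~\ref{thm2} and Corollary~\ref{cor} give the true orders. We also do not know whether $dF(d)/\log d$ converges.

\appendix

\section{Proof of Theorem \ref{thm1} (Supplement)}\label{app:1}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
For every $t>0$,
\begin{equation}\label{eq:phi}
\varphi(t)=\frac\beta t\left(1+\Big(\frac{t}{\log d}-1\Big)e^{-t}\right)\le\frac\beta t\Big(1+\frac1d\Big),
\end{equation}
since the bracket is largest at $t=1+\log d$. Thus $\varphi(t)^d\le e(\beta/t)^d$.

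Write $X=x_1+\dots+x_d$. The region $X<1/2$ has mass $(\beta/2)^d/d!$, and $\varphi\le2\beta$. As $\beta^{2d}=d!$, this region contributes at most $1$ to $J$.

Cover $[1/2,d]$ by $O(d\log d)$ intervals $[s,s(1+1/d)]$ with $1/2\le s\le d$. Fix one, and let $t=d/s\ge1$. Under the probability measure $e^{-tx}d\nu(x)/\varphi(t)$, the variable $tx$ has density at least $1/6$ on $(0,1)$, by \eqref{eq:phi}. So it lies in any interval of length $1/2$ with probability at most $11/12$. By the Kolmogorov--Rogozin inequality \cite{rogozin}, a sum of $d$ independent variables with this property lies in any unit interval with probability at most $C/\sqrt d$. Hence
\[
\nu^d\{d\le tX\le d+1\}\le e^{d+1}\varphi(t)^d\frac{C}{\sqrt d}\le\frac{C}{\sqrt d}\Big(\frac{e\beta s}{d}\Big)^d .
\]
On this set, $\varphi(\theta X)^d\le e(\beta/(\theta s))^d$. So the interval contributes at most $Cd^{-1/2}\theta^{-d}(e/d)^dd!$. This is bounded, by Stirling's formula and $\theta\ge1-2e/d$.
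\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $X=\sum_vx_v$, and first consider permutations without fixed points. At most $m!/(2^jj!)$ of them have exactly $j$ transpositions. For each of these, with $r=m-j$, the measure $\prod_{v\in V_\sigma}x_v\,dx$ on $[0,\infty)^m$ gives $X$ the density $X^{2r-1}/(2r-1)!$. On $[0,1]^m$ we have $\sum_{uv\notin E_\sigma}x_ux_v\ge(X^2-3X)/2$. For $0<\eta<1$, Lemma~\ref{lem:integral} therefore gives
\begin{align*}
\E\sum_{\substack{\sigma\text{ stable}\\ S(\sigma)=\emptyset}}e^{(\eta X^2-3X)/2}
&\le\sum_{j+r=m}\frac{m!}{2^jj!}\cdot\frac{2^rr!}{(2r)!}(1-\eta)^{-r}\\
&\le(2m+1)\sum_{r=0}^m\binom mr2^{-m}(1-\eta)^{-r}\le(2m+1)\exp\Big(\frac{m\eta}{2(1-\eta)}\Big),
\end{align*}
where we used $\binom{2r}r\ge4^r/(2r+1)$. Take $\eta=m^{-1/4}$. The right side is $\exp(\frac12m^{3/4}+(\frac12+o(1))\sqrt m)$. A partition with $X\ge\sqrt m+3m^{1/4}$ contributes at least $\exp(\frac12m^{3/4}+(\frac32-o(1))\sqrt m)$ to the sum. So such a partition exists with probability at most $e^{-(1-o(1))\sqrt m}$.

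A stable partition of $K_m$ has at most one fixed point. Deleting it lowers $X$ by one and leaves a stable partition of $K_{m-1}$ without fixed points. A union bound over the deleted person finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm2} (Supplement)}\label{app:2}

We prove Lemma~\ref{lem:block}. By symmetry we may assume that $0<q\le p$. Since $Dpq\le2$, this gives $q\le\sqrt{2/D}$. Let $\Gamma_j,\Gamma_j'$ be independent sums of $j$ unit exponentials, and put
\[
\psi(z)=\sum_{j\ge1}\Prob(\Gamma_j\Gamma_j'\le z).
\]
We will show that, uniformly over such $p$ and $q$,
\begin{equation}\label{eq:block}
\E\min(A,B)\le\psi\Big(\frac{Dpq}{1-q}\Big)+o(1)\qquad(D\to\infty).
\end{equation}

\paragraph{Why this suffices.} In this paragraph, $I_j$ and $K_j$ denote the modified Bessel functions. The density of $\Gamma_j\Gamma_j'$ is $2z^{j-1}K_0(2\sqrt z)/((j-1)!)^2$. Summing over $j$ gives
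\[
\psi(z)=\int_0^{2\sqrt z}yI_0(y)K_0(y)\,dy=\frac{y^2}2\big(I_0(y)K_0(y)+I_1(y)K_1(y)\big)\Big|_{y=2\sqrt z}.
\]
The Wronskian identity $I_0(y)K_1(y)+I_1(y)K_0(y)=1/y$ now yields
\[
1-\psi(1)=2\big(I_0(2)-I_1(2)\big)\big(K_1(2)-K_0(2)\big)>0,
\]
since $I_0>I_1$ and $K_1>K_0$ on $(0,\infty)$. (Numerically, $\psi(1)\approx0.964$.) By continuity, $\psi(1+6\delta)<1-6\delta$ for some $\delta\in(0,1/6)$, and \eqref{eq:block} then implies the lemma.

\paragraph{Deferred acceptance with clocks.} We run the Gale--Shapley algorithm with repeated proposals allowed, as in Knuth \cite{knuth}, but in continuous time. Here ``men'' and ``women'' mean members of $K_{D,D}$. Each man has $D+1$ options, namely the $D$ women and ``out.'' Each of these $D+1$ options has one independent rate-one Poisson clock, whose rings carry independent uniform marks in $[0,1]$. Each woman $w$ has an independent uniform number $o_w$. If she has a leaf, she starts by holding him, with score $o_w$.

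At each moment, the \emph{active} man is the first man who is free and has an untried option. When a clock rings, he tries that option. If he has tried it before, the ring is a \emph{repeat} and nothing happens. Otherwise, if the option is a woman, the mark is her score for him, and she keeps her best suitor so far. If the option is ``out,'' then he has a leaf exactly when the mark is below $p$, and in that case he is matched to her for good. Let $T$ be the first time at which no man is active. The clocks continue after $T$. Each man tries his options in uniformly random order, so the matching at time $T$ is a stable matching of a market with the required distribution.

Let $A^*(t)$ count the rings of ``out'' with mark below $p$ by time $t$. Let $\tau_w$ be the time of the first ring of $w$ with mark below $o_w$, and let $B^*(t)$ count the women with leaves for whom $\tau_w>t$. The processes $A^*$ and $B^*$ are independent. We have
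\[
A\le A^*(T),\qquad B\le B^*(T)+R,
\]
where $R$ counts the women with leaves for whom the ring at $\tau_w$ is a repeat.

The $j$th jump of $A^*$ occurs at time $\Gamma_j/p$. As $B^*$ is nonincreasing, $\min(A^*(T),B^*(T))\ge j$ implies $B^*(\Gamma_j/p)\ge j$. Also $\Prob(\tau_w>t)=(1-e^{-t})/t\le\min(1,1/t)$, so the binomial variable $B^*(t)$ is stochastically dominated by a Poisson variable of mean $Dq/((1-q)t)$. Hence
\[
\Prob\big(B^*(\Gamma_j/p)\ge j\big)\le\Prob\Big(\Gamma_j\Gamma_j'\le\frac{Dpq}{1-q}\Big).
\]
Summing over $j$ reduces \eqref{eq:block} to showing that $\E R=o(1)$.

\paragraph{No man is active for long.} Set $t_*=D^{0.6}$ and $h=D^{0.02}$. We claim that, except with probability $e^{-ch}$, the following hold for all $t\in[1,t_*]$:
\begin{enumerate}
\item[(i)] each clock rings at most $ht$ times by time $t$;
\item[(ii)] each man is active for a total time of at most $ht/D$ by time $t$.
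\end{enumerate}
By a union bound, it suffices to treat one clock or one man, and one power of two $t\in[1,2t_*]$, with $h/2$ in place of $h$. Statement (i) is then a Poisson tail bound.

For (ii), fix a man. Call a ring \emph{low} if its mark is below $1/(10t)$. Call a woman \emph{open} if she has no leaf, has had no low ring, and has not been tried by this man. A \emph{success} is a low ring of an open woman while he is active. She then accepts him, and only another low ring of her clock can displace him. Given the past, this happens within time $t$ with probability at most $1/10$. So he has more than $j$ successes by time $t$ with probability at most $10^{-j}$.

Except with probability $e^{-cD}$, each of the following numbers is at most $D/6$:
\begin{itemize}
\item the number of women with leaves, which is binomial with mean $Dq$;
\item the number of women with a low ring by time $t$, which is binomial with mean at most $D/10$;
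\item the number of rings in his first $ht/(2D)$ units of active time, which is dominated by a Poisson variable of mean $ht\le2D^{0.62}$.
\end{itemize}
On this event, at least $D/2$ women are open throughout that active period, up to time $t$. Successes then occur at rate at least $D/(20t)$ while he is active. If he completes the period by time $t$, their cumulative rate reaches $h/40$. A counting process run on the clock of its cumulative rate is a rate-one Poisson process. So the probability of reaching $h/40$ with at most $h/80$ successes is at most $e^{-ch}$. Taking $j=\lfloor h/80\rfloor$ above proves the claim.

\paragraph{Repeats are negligible.} Let $Y_w(t)$ be the total time in $[0,t]$ during which the active man has already tried $w$. When (i) and (ii) hold, $Y_w(t)\le h^2(1+t^2)/D$ for all $t\le t_*$. Rings of $w$ with mark below $o_w$ occur at rate $o_w$. So the probability that $w$ has a leaf, that $\tau_w\le t_*$, and that the ring at $\tau_w$ is a repeat equals
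\[
\E\big[\mathbf 1_{\{w\text{ has a leaf}\}}\,o_wY_w(\tau_w\wedge t_*)\big]\le\frac{qh^2}{D}\Big(1+t_*^{1/2}\,\E\big[o_w\tau_w^{3/2}\big]\Big)+t_*e^{-ch}.
\]
Here $\E[o_w\tau_w^{3/2}]=\Gamma(5/2)\int_0^1y^{-1/2}\,dy<3$. The expected number of women with leaves and $\tau_w>t_*$ is at most $Dq/t_*$. Summing over women gives
\[
\E R\le\frac{Dq}{t_*}+4qh^2t_*^{1/2}+Dt_*e^{-ch}=O(D^{-0.1}).
\]
This proves \eqref{eq:block}, and with it Lemma~\ref{lem:block}.\qed

\end{document}
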